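# Run-Length Encoding by Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $L(p)$ be the least expected length of a binary prefix-free code for a random variable $K$ with $\Pr[K=k]=p(1-p)^k$ for $k\ge 0$. Zaman and Pippenger showed that, as $p\to 0$,
$$L(p)=z+2+f(z)+O(p),$$
where $z=\log_2(1/p)+\log_2\log 2$ and $f(z)=4\cdot 2^{-2^{1-\{z\}}}-\{z\}-1$, with $\{z\}$ the fractional part of $z$. Their derivation rests on the determination of the optimal codes by Gallager and Van Voorhis. We give a short proof that needs no knowledge of the optimal codes, using only Kraft's inequality and the convexity of the exponential function. It also bounds the error term by $3p$ for $0<p\le 1/2$.

## 1. Introduction

In 1966, Golomb [G4] introduced a family of binary prefix-free codes for the lengths of runs in Bernoulli trials. Such a length $K$ has the geometric distribution
$$\Pr[K=k]=p(1-p)^k \qquad (k\ge 0), \tag{1.1}$$
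where $0<p<1$. Write $L(p)$ for the infimum of the expected codeword length over all binary prefix-free codes for $K$. Gallager and Van Voorhis [G1] proved that for every $p$ one of Golomb's codes attains $L(p)$. They did so by applying Huffman's algorithm to a sequence of finite sources and passing to the limit. They also computed the expected length, and noted that its excess over the entropy oscillates as $p\to0$. Golin [G2] later proved optimality without Huffman's algorithm, by treating a code tree as a sequence of integers.

The oscillating redundancy of Golomb's codes was analyzed by Szpankowski [S] (see also Drmota and Szpankowski [D, Section 2.1.3]). Zaman and Pippenger [Z] established the expansion
$$L(p)=\log_2\frac1p+\log_2\log 2+2+f\left(\log_2\frac1p+\log_2\log 2\right)+O(p) \tag{1.2}$$
as $p\to0$, where $\log$ is the natural logarithm, $\{z\}=z-\lfloor z\rfloor$, and
$$f(z)=4\cdot 2^{-2^{1-\{z\}}}-\{z\}-1.$$
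This function has period $1$, ranges from $-0.003438\ldots$ to $0.004195\ldots$, and has mean $0.0004547\ldots\,$. The derivations known to us find the exact expected length of a Golomb code and then expand it. That calculation bounds $L(p)$ only from above, and the matching lower bound comes from the optimality theorem.

In Section 2 we prove (1.2), with an error of at most $3p$ for $0<p\le1/2$, using neither the optimality theorem nor the exact expected length. We describe a code by the number of its words of length at most $j$, for each $j$, and allow these numbers to be real. The main terms of (1.2) are then the minimum in a convex problem. Rounding the minimizer gives the upper bound, and tangent lines at the minimizer give the lower bound.

The ingredients are familiar. Accounting for the cost of a code one level at a time appears, for example, in Golin and Rote [G3], and the description of a code by a sequence of integers is close to that in [G2]. The convex problem is of the standard "water-filling" type, and relaxing and rounding is the usual proof of Shannon's coding theorem (see Cover and Thomas [C] for both). In that proof one rounds the lengths of the words, and may lose up to a bit. Here we round the numbers of words, and lose only $O(p)$.

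## 2. Run-Length Encoding

Fix $0<p\le 1/2$, and put
$$z=\log_2\frac{\log 2}{p},\qquad n=\lfloor z\rfloor+1,\qquad x=2^np=2^{1-\{z\}}\log 2.$$
Then $\log 2<x\le 2\log 2$, and the main terms of (1.2) are $z+2+f(z)=n+4e^{-x}$. Our goal is therefore
$$\bigl|L(p)-(n+4e^{-x})\bigr|\le 3p. \tag{2.1}$$

Kraft's inequality [C, Theorem 5.2.2] says that a binary prefix-free code with word lengths $l_0,l_1,\ldots$ exists if and only if $\sum_k 2^{-l_k}\le1$. For $j\ge0$, let $N_j$ be the number of $k$ with $l_k\le j$. Since $\sum_{j\ge l}2^{-j}=2\cdot2^{-l}$, Kraft's condition reads
$$\sum_{j\ge0}2^{-j}N_j\le 2. \tag{2.2}$$
Any $N$ values of $K$ have total probability at most that of the first $N$ values, which is $1-(1-p)^N$. Hence the expected length satisfies
$$\mathrm{Ex}[l_K]=\sum_{j\ge0}\Pr[l_K>j]\ge\sum_{j\ge0}(1-p)^{N_j}, \tag{2.3}$$
with equality when $l_0\le l_1\le\cdots$.

We shall compare $pN_j$ with
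$$a_j=\begin{cases}0, & 0\le j<n,\\ x+(j-n-1)\log 2, & j\ge n.\end{cases}$$
(This choice makes $e^{-a_j}$ proportional, for $j\ge n$, to the weight $2^{-j}$ in (2.2), as a Lagrange multiplier would suggest.) Since $x>\log 2$, the sequence $a_j$ is non-negative and non-decreasing. From $\sum_{i\ge0}2^{-i}=\sum_{i\ge0}i\,2^{-i}=2$ we get
$$\sum_{j\ge0}2^{-j}a_j=2^{1-n}x=2p,\qquad \sum_{j\ge n}e^{-a_j}=4e^{-x}. \tag{2.4}$$

For the upper bound, take $N_j=\lfloor a_j/p\rfloor$. These counts are realized by non-decreasing lengths: let $l_k$ be the least $j$ with $N_j>k$. They satisfy (2.2) by (2.4), so they belong to a prefix-free code. Since $(1-p)^{N_j}\le e^{-pN_j}\le e^{p-a_j}$, the case of equality in (2.3) gives
$$L(p)\le n+\sum_{j\ge n}e^{p-a_j}=n+4e^{-x}+4e^{-x}(e^p-1). \tag{2.5}$$

For the lower bound, put $c=2^{n+1}e^{-x}$. For all $j\ge0$ and $y\ge0$ we have
$$e^{-y}\ge e^{-a_j}-c\,2^{-j}(y-a_j). \tag{2.6}$$
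Indeed, if $j\ge n$, then $c\,2^{-j}=e^{-a_j}$, so the right side is the tangent to $e^{-y}$ at $a_j$. If $j<n$, then $a_j=0$ and $c\,2^{-j}\ge4e^{-x}\ge1$, so (2.6) follows from $e^{-y}\ge1-y$.

Now take any prefix-free code, put $\lambda=-\log(1-p)$, and sum (2.6) over $j$ with $y=\lambda N_j$. By (2.2), (2.3) and (2.4), the expected length is at least $n+4e^{-x}-c(2\lambda-2p)$. Since $cp=2xe^{-x}$, this gives
$$L(p)\ge n+4e^{-x}-4xe^{-x}\left(\frac{\lambda}{p}-1\right). \tag{2.7}$$

For $p\le1/2$ we have $e^p-1\le 3p/2$ and $\lambda/p-1=p/2+p^2/3+\cdots\le p$. Also $4e^{-x}<2$ and $4xe^{-x}\le4/e<2$. Thus (2.5) and (2.7) imply (2.1), and the proof of (1.2) is complete.

The numerical values in Section 1 come from the same calculus as in [Z], which we include for completeness. In terms of $x$,
$$f(z)=4e^{-x}+\log_2\frac{x}{\log 2}-2.$$
The right side vanishes at both ends of $[\log2,\,2\log2]$, and is stationary exactly where $4xe^{-x}=\log_2e$. There are two such points. The maximum $0.004195\ldots$ is at $x=0.8140\ldots$, and the minimum $-0.003438\ldots$ is at $x=1.2123\ldots\,$. The mean is
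$$\int_0^1f(z)\,dz=\frac{4}{\log 2}\int_{\log2}^{2\log2}\frac{e^{-x}}{x}\,dx-\frac32=0.0004547\ldots\,.$$

We end with a remark that is not needed for (1.2). The codes of Gallager and Van Voorhis, being optimal, have expected length $L(p)$. One can also see that they obey the expansion without appealing to their optimality. They are the Golomb codes with parameter $m=\lceil\lambda^{-1}\log(2-p)\rceil$, so $pm=\log2+O(p)$. If $2^{b-1}\le m<2^b$, such a code consists, in order, of $2^b-m$ words of length $b$ and $m$ words of each greater length. Thus $N_j\ge2^b+(j-b-1)m$ for all $j$. For small $p$ we have $|b-n|\le1$, and so $p2^b=x2^{b-n}\ge x+(b-n)\log2$. It follows that
$$pN_j\ge a_j-Cp\,(j-n+1)$$
for $j\ge n$, with an absolute constant $C$. Summing a geometric series in the case of equality in (2.3) now bounds the expected length above by $n+4e^{-x}+O(p)$, and the lower bound (2.7) applies to every code.
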